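# A Short Proof of Stable Quaternion Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the stability theorem of Li and Zhang for relaxed quaternion principal component pursuit. The theorem concerns an incoherent low-rank matrix observed with bounded noise and with gross errors on a uniformly random set containing a sufficiently small constant fraction of the entries. It holds with high probability over that set. The proof constructs no dual certificate. It rests on an elementary comparison of the random support with a Gaussian matrix. It also saves one logarithm in the rank condition and allows the values of the errors to depend on their support.

**Key words:** *quaternion principal component pursuit, stable recovery, null space property, Gaussian comparison*

**Mathematics Subject Classification:** *15A83, 90C25, 15B33*

## 1 Introduction

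Principal component pursuit (PCP) splits a matrix into a low-rank part and a sparse part by minimizing a weighted sum of the nuclear norm and the $l_1$-norm. Candès et al. in [2] proved that, for real matrices, the splitting is exact with high probability when the first part is incoherent and of sufficiently low rank and the second has a sufficiently small random support. Zhou et al. in [15] showed that a relaxed program is stable under bounded noise. Quaternion matrices, which encode color images, were treated by Jia et al. in [6] in the noiseless case and by Li and Zhang in [9] in the noisy case.

These results are proved with dual certificates. In [2], the signs of the errors are first reduced to random signs. One part of the certificate is then built by the golfing scheme of Gross [5] and another by a Neumann series, and both are checked using concentration bounds for random operators. X. Li in [10] gave a different construction, also based on golfing. The stability proofs in [9, 15] start from a certificate and add a decomposition of the error into three parts. For the existence of the quaternion certificate, [9] refers to the construction in [2].

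In this paper we prove the main theorem of [9], including its probabilistic part, without any of these steps. The argument has three parts.

1. Two union bounds control the inner product of a Gaussian matrix with every matrix $H$.
2. Replacing one entry at a time transfers this control to the $l_1$-mass of $H$ on the random support.
3. Substituting the resulting inequality into the objective function gives the error bound.

Besides basic linear algebra and probability, we use only the quaternion singular value decomposition, the size of a net of a sphere, and the location of the binomial median. As in [9], the fraction of gross errors must be below a sufficiently small numerical constant. Our value of this constant is explicit but extremely small; see Remark 3.8.

Several ingredients have earlier sources. The inequality in the second part is a null space property of the kind used in compressed sensing [3]. The replacement argument adapts the proof of the contraction principle [8, Theorem 4.12] and of Maurer's vector version [11]. Contraction followed by a spectral norm estimate is familiar in noisy matrix completion [12].

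The closest work we know is that of Gong et al. [4] on nonconvex robust PCA. They bounded the same random process by generic chaining, for real $H$ in the tangent space of the low-rank matrix. For $n\times n$ matrices with incoherence parameter $\mu$, their application needs an error fraction $O(1/\log n)$ and rank $O(\sqrt{n/\mu}/\log n)$. Our bound holds for all $H$, with a nuclear norm term for the component outside the tangent space. This is what makes a certificate unnecessary.

Section 2 fixes notation and lists the standard facts we need. Section 3 states and proves the theorem. Section 4 concludes.

## 2 Preliminaries

Let $\mathbb Q$ be the algebra of quaternions $a=a_0+a_1\mathbf i+a_2\mathbf j+a_3\mathbf k$, with real part $\operatorname{Re}(a)=a_0$ and modulus $|a|=(a_0^2+a_1^2+a_2^2+a_3^2)^{1/2}$. We write $A^*$ for the conjugate transpose of a matrix $A$. For $A,B\in\mathbb Q^{n_1\times n_2}$ we use the *real* inner product

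$$\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^*B).$$

This is the Euclidean inner product of $\mathbb R^{4n_1n_2}$, and its norm is $\|A\|_F$. Vectors carry the Euclidean norm. We also put $\|A\|_1=\sum_{i,j}|a_{ij}|$ and $\|A\|_\infty=\max_{i,j}|a_{ij}|$.

We use the quaternion singular value decomposition (QSVD) in its compact form.

**Theorem 2.1** ([14, Theorem 7.2])**.** *Every $A\in\mathbb Q^{n_1\times n_2}$ of rank $r$ can be written as*

$$A=U\Sigma V^*=\sum_{k=1}^r\sigma_ku_kv_k^*,$$

*where $U\in\mathbb Q^{n_1\times r}$ and $V\in\mathbb Q^{n_2\times r}$ satisfy $U^*U=V^*V=I$, and $\Sigma$ is diagonal with real entries $\sigma_1\ge\dots\ge\sigma_r>0$.*

When $r=0$, products such as $UV^*$ are read as zero. The spectral norm is $\|A\|=\max_{\|y\|=1}\|Ay\|$, which is the largest singular value. The nuclear norm is $\|A\|_*=\sum_k\sigma_k$.

**Proposition 2.2.** *For quaternion matrices of compatible sizes:*

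1. $\langle PAQ,B\rangle=\langle A,P^*BQ^*\rangle$.
2. $\|A\|=\max\{\langle A,xy^*\rangle:\|x\|=\|y\|=1\}$.
3. $|\langle A,B\rangle|\le\|A\|\,\|B\|_*$ *and* $|\langle A,B\rangle|\le\|A\|_\infty\|B\|_1$.
4. $\|A\|_F\le\|A\|_*$ *and* $\|A\|_F\le\|A\|_1\le\sqrt{n_1n_2}\,\|A\|_F$.

*Proof.* Since $\operatorname{Re}(ab)=\operatorname{Re}(ba)$, the real part of the trace is invariant under cyclic permutations. This gives (1). In particular $\langle A,xy^*\rangle=\langle Ay,x\rangle$, which gives (2). For (3), expand $B$ by its QSVD and by its entries, respectively. Part (4) compares the $l_1$- and $l_2$-norms of the singular values and of the moduli of the entries. □

Throughout, $g$ is a real standard normal variable, and $G\in\mathbb Q^{n_1\times n_2}$ is a matrix whose $4n_1n_2$ real coordinates are independent standard normal variables. For fixed $A$, the variable $\langle G,A\rangle$ is centered normal with variance $\|A\|_F^2$. Hence

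$$\mathbb P(\langle G,A\rangle>ts)\le e^{-t^2/2}\qquad\text{whenever }\|A\|_F\le s\text{ and }t\ge0.\tag{2.1}$$

We quote two more standard facts.

**Proposition 2.3** ([13, Corollary 4.2.13])**.** *The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points, that is, a subset within distance $1/4$ of every point of the sphere.*

**Proposition 2.4** ([7])**.** *If $X$ is binomial with $d$ trials and success probability $\rho$, then $\mathbb P(X\ge\lfloor\rho d\rfloor)\ge1/2$.*

## 3 Main Model and Result

### 3.1 Stable quaternion PCP

The data are

$$M=L_0+S_0+Z_0\in\mathbb Q^{n_1\times n_2},\qquad\|Z_0\|_F\le\delta,$$

and the estimate $(\hat L,\hat S)$ is any solution of

$$\min\ \|L\|_*+\lambda\|S\|_1\qquad\text{s.t.}\quad\|M-L-S\|_F\le\delta.\tag{3.1}$$

Write $n=n_{(1)}=\max\{n_1,n_2\}$ and $n_{(2)}=\min\{n_1,n_2\}$. We assume $n\ge2$, and logarithms are natural.

**Assumption 3.1.** The matrix $L_0$ is fixed and has rank $r$. Its QSVD $L_0=U\Sigma V^*$ satisfies the incoherence condition

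$$\max_i\|U^*e_i\|^2\le\frac{\mu r}{n_1},\qquad\max_j\|V^*e_j\|^2\le\frac{\mu r}{n_2},\qquad\|UV^*\|_\infty\le\sqrt{\frac{\mu r}{n_1n_2}},\tag{3.2}$$

where $\mu>0$ and the $e_i$ are the canonical basis vectors.

**Assumption 3.2.** The matrix $S_0$ vanishes outside a set $\Omega$ drawn uniformly from the $m$-element subsets of $[n_1]\times[n_2]$.

**Theorem 3.1.** *Let $\lambda=1/\sqrt n$, and let $\rho_s$ be the positive numerical constant $\mathbb P(g>100)$. Suppose that Assumptions 3.1 and 3.2 hold with*

$$r\le\frac{n_{(2)}}{256\,\mu\log n}\qquad\text{and}\qquad m\le\rho_sn_1n_2.\tag{3.3}$$

*Then, with probability at least $1-n^{-10}$ over $\Omega$, the following holds simultaneously for all $S_0$ vanishing outside $\Omega$, all $\delta\ge0$ and all $Z_0$ with $\|Z_0\|_F\le\delta$. Every solution of (3.1) satisfies*

$$\|\hat L-L_0\|_F^2+\|\hat S-S_0\|_F^2\le52\,n_1n_2\,\delta^2.\tag{3.4}$$

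Theorem 3.1 of [9] asserts the bound $Cn^2\delta^2$ when $r\le\rho_rn_{(2)}\mu^{-1}(\log n)^{-2}$ and $m\le\rho_sn_1n_2$, for sufficiently small numerical constants $\rho_r,\rho_s>0$. Since $\log n>1/2$, it follows from the theorem above with $\rho_r=1/512$ and $C=52$.

Two points are implicit in that statement. The weight $\lambda=1/\sqrt n$ is the one specified in [9, Theorem 3.7]. The conclusion is to be read with high probability, as in [15], where the failure probability is $O(n^{-10})$. This qualification is necessary: if $\Omega$ happens to contain a whole row, then the all-ones matrix and the matrix obtained by negating that row can produce the same data.

We now introduce the notation for the proof. Let $P_\Omega H$ agree with $H$ on $\Omega$ and vanish elsewhere. Put

$$P_{T^\perp}H=(I-UU^*)H(I-VV^*),\qquad P_TH=H-P_{T^\perp}H.$$

These two maps are real-linear and idempotent, and they are self-adjoint by Proposition 2.2(1). Thus they are complementary orthogonal projections. Finally, put

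$$\theta=\sqrt{\frac{2\mu r}{n_{(2)}}},\qquad\kappa=\theta\sqrt{2\log n},\qquad N(H)=\kappa\|H\|_1+\sqrt n\,\|P_{T^\perp}H\|_*.\tag{3.5}$$

Note that $\theta\le\kappa$. The rank condition in (3.3) says exactly that $\kappa\le1/8$.

### 3.2 Subgradient inequalities for quaternion matrix norms

The following inequalities are standard (compare [2, 6]). We include their proofs.

**Proposition 3.2.** *For every $H\in\mathbb Q^{n_1\times n_2}$,*

$$\|L_0+H\|_*-\|L_0\|_*\ge\|P_{T^\perp}H\|_*-\|UV^*\|_\infty\|H\|_1,\tag{3.6}$$

$$\|S_0-H\|_1-\|S_0\|_1\ge\|H\|_1-2\|P_\Omega H\|_1.\tag{3.7}$$

*Proof.* Let $P_{T^\perp}H=U_1\Sigma_1V_1^*$ be a compact QSVD. From $U^*(P_{T^\perp}H)=0$ and $(P_{T^\perp}H)V=0$ we get $U^*U_1=0$ and $V^*V_1=0$. Consequently $D=UV^*+U_1V_1^*$ has $\|D\|\le1$, while $U_1^*L_0V_1=0$ and $U_1^*HV_1=\Sigma_1$. By Proposition 2.2,

$$\|L_0+H\|_*\ge\langle D,L_0+H\rangle=\|L_0\|_*+\langle UV^*,H\rangle+\|P_{T^\perp}H\|_*,$$

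and (3.6) follows from Proposition 2.2(3). For (3.7), use $|s-h|\ge|s|-|h|$ on $\Omega$, and $S_0=0$ outside $\Omega$. □

### 3.3 Main result

We begin with the usual consequence of incoherence, whose real form appears in [2, Section 2].

**Lemma 3.3.** *Under Assumption 3.1, every $H$ satisfies $\|P_TH\|_F\le\theta\|H\|_1$. Consequently,*

$$\|H\|_F\le\theta\|H\|_1+\|P_{T^\perp}H\|_*\le N(H).\tag{3.8}$$

*Proof.* By the triangle inequality, it suffices to prove the first claim for $H=e_iae_j^*$ with $a\in\mathbb Q$. The two terms in $P_TH=UU^*H+(I-UU^*)HVV^*$ are orthogonal, so

$$\|P_TH\|_F^2\le\|U^*H\|_F^2+\|HV\|_F^2=|a|^2\left(\|U^*e_i\|^2+\|V^*e_j\|^2\right)\le\theta^2|a|^2.$$

For (3.8), write $H=P_TH+P_{T^\perp}H$ and use Proposition 2.2(4). □

The norm $N$ is chosen to suit a Gaussian matrix, as the next lemma shows.

**Lemma 3.4.** *Under Assumption 3.1, with probability at least $1-n^{-22}$,*

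$$\langle G,H\rangle\le20\,N(H)\qquad\text{for all }H\in\mathbb Q^{n_1\times n_2}.\tag{3.9}$$

*Proof.* We have

$$\langle G,H\rangle=\langle P_TG,H\rangle+\langle G,P_{T^\perp}H\rangle\le\|P_TG\|_\infty\|H\|_1+\|G\|\,\|P_{T^\perp}H\|_*.$$

It therefore suffices to have $\|P_TG\|_\infty\le20\kappa$ and $\|G\|\le20\sqrt n$.

1) *The bound on $\|P_TG\|_\infty$.* Let $E$ range over the at most $8n^2$ matrices having a single nonzero entry, equal to one of $\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k$. The modulus of a quaternion is at most twice the largest absolute value of its coordinates, so

$$\|P_TG\|_\infty\le2\max_E\langle P_TG,E\rangle=2\max_E\langle G,P_TE\rangle.$$

Lemma 3.3 gives $\|P_TE\|_F\le\theta$. By (2.1) with $t=10\sqrt{2\log n}$ and a union bound,

$$\mathbb P(\|P_TG\|_\infty>20\kappa)\le8n^2\cdot n^{-100}\le n^{-95}.$$

2) *The bound on $\|G\|$.* We use the usual net argument [13, Section 4.4]. Take $1/4$-nets of the unit spheres of $\mathbb Q^{n_1}$ and $\mathbb Q^{n_2}$, each with at most $9^{4n}$ points. Choose unit vectors $x,y$ with $\|G\|=\langle G,xy^*\rangle$, and net points $x_0,y_0$ within distance $1/4$ of them. Since

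$$xy^*-x_0y_0^*=(x-x_0)y^*+x_0(y-y_0)^*,$$

we get $\langle G,x_0y_0^*\rangle\ge\|G\|/2$. Every pair of net points has $\|x_0y_0^*\|_F=1$. By (2.1) with $t=10\sqrt n$ and a union bound over the pairs,

$$\mathbb P(\|G\|>20\sqrt n)\le9^{8n}e^{-50n}\le e^{-32n}\le n^{-32}.$$

Since $n^{-95}+n^{-32}\le n^{-22}$, the lemma follows. □

The next lemma is the key step. It replaces the moduli of the entries on a random set by a linear Gaussian form.

**Lemma 3.5.** *Let $\tau>0$ and $\rho=\mathbb P(g>\tau)$, and let $b_{ij}$ be independent Bernoulli variables with mean $\rho$. For every nonempty compact set $K\subset\mathbb Q^{n_1\times n_2}$ and every continuous $f:K\to\mathbb R$,*

$$\mathbb E\max_{H\in K}\Big[f(H)+\sum_{i,j}(b_{ij}-\rho)|h_{ij}|\Big]\le\mathbb E\max_{H\in K}\Big[f(H)+\frac1\tau\langle G,H\rangle\Big].$$

*Proof.* Take $G$ independent of the $b_{ij}$. We replace the terms $(b_{ij}-\rho)|h_{ij}|$ by $\tau^{-1}\langle G_{ij},h_{ij}\rangle$ one position at a time, and show that no replacement decreases the expectation.

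Fix a position, and write $b$, $\xi$ and $h$ for the entries of $(b_{ij})$, $G$ and $H$ there. Condition on the random variables at all other positions and absorb their terms into $f$. It remains to prove, for any continuous $f$, that

$$\mathbb E\max_{H\in K}\big[f(H)+(b-\rho)|h|\big]\le\mathbb E\max_{H\in K}\big[f(H)+\tau^{-1}\langle\xi,h\rangle\big].\tag{3.10}$$

Let $H'$ and $H''$ attain the left-hand maximum for $b=1$ and $b=0$, respectively, and let $h',h''$ be their entries at the fixed position. The left side of (3.10) equals

$$\rho f(H')+(1-\rho)f(H'')+\rho(1-\rho)\big(|h'|-|h''|\big).\tag{3.11}$$

Write $h'-h''=|h'-h''|\,u$ with $|u|=1$. Then $g=\langle\xi,u\rangle$ is standard normal. Bound the right-hand maximum from below by choosing $H=H'$ when $g>\tau$ and $H=H''$ otherwise. For this choice,

$$\langle\xi,h\rangle=\langle\xi,h''\rangle+|h'-h''|\,g\,\mathbf 1_{\{g>\tau\}}.$$

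Now $\mathbb E\langle\xi,h''\rangle=0$ and $\mathbb E[g\mathbf 1_{\{g>\tau\}}]\ge\tau\rho$. Hence the right side of (3.10) is at least

$$\rho f(H')+(1-\rho)f(H'')+\rho\,|h'-h''|.$$

By the triangle inequality, this is at least (3.11). □

Together, the last two lemmas bound the mass that any matrix can place on $\Omega$.

**Theorem 3.6.** *Let $\tau>0$ and $\rho=\mathbb P(g>\tau)$. Suppose that Assumptions 3.1 and 3.2 hold with $m\le\rho n_1n_2$. Then, with probability at least $1-n^{-10}$,*

$$\|P_\Omega H\|_1\le\rho\|H\|_1+\frac{24}{\tau}N(H)\qquad\text{for all }H\in\mathbb Q^{n_1\times n_2}.\tag{3.12}$$

*Proof.* First consider the Bernoulli set $\Omega'=\{(i,j):b_{ij}=1\}$, with $b_{ij}$ as in Lemma 3.5. By (3.8), the set $K=\{H:N(H)\le1\}$ is compact and lies in the Frobenius unit ball. Put

$$Y=\max_{H\in K}\Big[\|P_{\Omega'}H\|_1-\rho\|H\|_1-\frac{20}\tau N(H)\Big].$$

Then $Y\ge0$, because $0\in K$.

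Let $B$ be the event that (3.9) fails. The quantity $\max_{H\in K}[\langle G,H\rangle-20N(H)]$ is zero outside $B$ and never exceeds $\|G\|_F$. By Lemma 3.5 with $f=-20N/\tau$ and the Cauchy–Schwarz inequality,

$$\tau\,\mathbb EY\le\mathbb E\big[\|G\|_F\mathbf 1_B\big]\le\sqrt{4n_1n_2\,\mathbb P(B)}\le2n^{-10}.$$

If (3.12) fails for $\Omega'$, then by homogeneity it fails at some $H$ with $N(H)=1$, and so $\tau Y>4$. By Markov's inequality, this has probability at most $n^{-10}/2$.

To pass to the uniform model, let $q_k$ be the probability that (3.12) fails for a uniform $k$-element set. Failure is preserved when the set is enlarged, so $q_k$ is nondecreasing in $k$. Given its size, $\Omega'$ is uniform. Since $m\le\lfloor\rho n_1n_2\rfloor$, Proposition 2.4 gives

$$\frac{n^{-10}}2\ge\sum_k\mathbb P(|\Omega'|=k)\,q_k\ge\mathbb P(|\Omega'|\ge m)\,q_m\ge\frac{q_m}2.$$

Thus $q_m\le n^{-10}$. □

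*Proof of Theorem 3.1.* Take $\tau=100$, so that $\rho=\rho_s\le1/8$. By Theorem 3.6, it suffices to prove (3.4) for every $\Omega$ satisfying (3.12), a condition that does not involve the values of $S_0$, $Z_0$ or $\delta$. Put

$$H=\hat L-L_0,\qquad R=\hat L+\hat S-L_0-S_0,$$

so that $\hat S=S_0-H+R$. Both $(\hat L,\hat S)$ and $(L_0,S_0)$ are feasible for (3.1). Hence $\|R\|_F\le2\delta$ and $\|R\|_1\le2\sqrt{n_1n_2}\,\delta$.

The optimality of $(\hat L,\hat S)$ and the inequality $\|\hat S\|_1\ge\|S_0-H\|_1-\|R\|_1$ give

$$\|R\|_1\ge\sqrt n\big(\|L_0+H\|_*-\|L_0\|_*\big)+\big(\|S_0-H\|_1-\|S_0\|_1\big).$$

By (3.2), $\sqrt n\,\|UV^*\|_\infty\le\sqrt{\mu r/n_{(2)}}\le\kappa$. Applying Proposition 3.2 and then (3.12), we obtain

$$\begin{aligned}\|R\|_1&\ge\big(N(H)-2\kappa\|H\|_1\big)+\big(\|H\|_1-2\|P_\Omega H\|_1\big)\\&\ge\Big(1-\frac{48}\tau\Big)N(H)+(1-2\rho-2\kappa)\|H\|_1.\end{aligned}\tag{3.13}$$

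Both coefficients in the last line are at least $1/2$. Therefore

$$N(H)+\|H\|_1\le2\|R\|_1\le4\sqrt{n_1n_2}\,\delta.\tag{3.14}$$

It follows that

$$\|\hat L-L_0\|_F\le\|H\|_1\le4\sqrt{n_1n_2}\,\delta,\qquad\|\hat S-S_0\|_F\le\|H\|_F+2\delta\le6\sqrt{n_1n_2}\,\delta.$$

Squaring and adding gives (3.4). □

The proof is complete, and the two remarks below are not needed for it.

**Remark 3.7.** Under the hypotheses of Theorem 3.1, the bound improves when $r\ge1$. Summing $\|U^*e_i\|^2\le\mu r/n_1$ over $i$ shows that $\mu\ge1$, so $\theta\sqrt n\ge1$. By (3.8) and (3.14),

$$\|H\|_F\le\theta\big(\|H\|_1+N(H)\big)\le4\sqrt{2\mu rn}\,\delta.$$

Since also $2\delta\le\sqrt{2\mu rn}\,\delta$, the right side of (3.4) may be replaced by $82\,\mu rn\,\delta^2$. An $l_1$ estimate of a similar form to (3.14) was derived from a dual certificate, in a different noise model, by Bai and Feng [1, Lemma 3].

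**Remark 3.8.** The very small value of $\rho_s$ is what this proof pays for the prescribed weight $\lambda=1/\sqrt n$. A smaller weight allows any error fraction below one half. Fix $\rho\in(0,1/2)$, define $\tau$ by $\mathbb P(g>\tau)=\rho$, and take $\lambda=\tau/(48\sqrt n)$. The first bracket in (3.13) is then multiplied by $48/\tau$, so the terms in $N(H)$ cancel and

$$\|R\|_1\ge(1-2\rho-96\kappa/\tau)\,\|H\|_1.$$

Suppose that Assumptions 3.1 and 3.2 hold with $m\le\rho n_1n_2$ and with the rank condition $\kappa\le(1-2\rho)\tau/192$. Then, with probability at least $1-n^{-10}$,

$$\|\hat L-L_0\|_1\le\frac{4\sqrt{n_1n_2}\,\delta}{1-2\rho}.$$

## 4 Conclusion

For an incoherent matrix of sufficiently low rank and a sufficiently small uniformly random error support, the stability of relaxed quaternion PCP follows from the single inequality (3.12). That inequality holds with high probability by an entrywise comparison with a Gaussian matrix. Since it concerns only the support, the signs of the errors never enter the proof. It would be interesting to adapt the comparison to missing entries, and to obtain a realistic value of $\rho_s$ for $\lambda=1/\sqrt n$ by an equally short argument.
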